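# Truthful-in-Expectation Unicast Index Coding over Large Fields: Ratio $\tilde O(n^{8/17})$ with a Vanishing Additive Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server broadcasts coded data chunks to $n$ selfish clients. Each client wants a different chunk and has a private valuation and private side information. Hsu, Hou, and Sprintson approximate the social welfare $W^*$ of the best sparse code within a factor of $\sqrt n$. We lower this exponent by coding along cycles that intersect. Over any field with at least $6n^2$ elements, we give a mechanism that is truthful in expectation, runs in expected polynomial time, and outputs a scalar-linear code that need not be sparse. For all valuations, its expected welfare is at least $W^*/\alpha-o(1)$, where $\alpha=O(n^{8/17}\log^4 n)$ and one transmission costs one unit. If valuations are multiples of $1/B$ for an integer $B\le n^{1/17}/2$, it is at least $W^*/(2\alpha)$. For unrestricted valuations some additive loss is necessary: a purely multiplicative ratio of $n^{1/2-\epsilon}$ is NP-hard, even when nonlinear codes are allowed.

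## I. Introduction

A wireless server can exploit the data that its clients have overheard. Suppose that client 1 wants $d_1$ and has $d_2$, while client 2 wants $d_2$ and has $d_1$. The single transmission $d_1+d_2$ serves both. If a transmission costs one unit and each client values its chunk at $0.6$, this transmission is worthwhile, although neither chunk is worth sending alone.

Hsu, Hou, and Sprintson [1] study this tradeoff when valuations and side information are private. The server must elicit both and maximize the *social welfare*, which is the value of the recovered chunks minus the number of transmissions. Their efficient mechanisms use *sparse* codes, in which each transmission combines at most two chunks. Such a code saves one transmission for each member of a set of disjoint cycles in a dependency graph. Choosing cycles greedily gives a $\sqrt n$-approximation to the best sparse code.

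The greedy choice loses this factor when one long cycle meets about $\sqrt n$ other useful cycles. This paper turns those intersections into a resource. Where many cycles cross, unused cycles contain short paths around most crossings. Linear coding over these paths lets intersecting cycles each save a transmission.

### A. Contributions

Our main result, Theorem 2, is a mechanism for the multiple unicast scenario with ratio $\alpha=O(n^{8/17}\log^4 n)$ against the benchmark of [1], up to an additive loss of at most $1/\log^4 n$. The additive loss disappears if valuations are multiples of a sufficiently coarse unit. Any fixed unit, such as one hundredth of the transmission cost, is coarse enough for large $n$. To our knowledge, no exponent below $1/2$ was known in either sense.

**Table I. Welfare guarantees relative to the best sparse code**

| Mechanism | Valuations | Codes | Truthfulness | Welfare |
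|---|---|---|---|---|
| [1] | arbitrary | sparse | deterministic | $W^*/\sqrt n$ |
| Theorem 2 | arbitrary | scalar-linear, $q\ge 6n^2$ | in expectation | $W^*/\alpha-1/\log^4 n$ |
| Theorem 2 | multiples of $1/B$, $B\le n^{1/17}/2$ | scalar-linear, $q\ge 6n^2$ | in expectation | $W^*/(2\alpha)$ |

We do not improve the purely multiplicative ratio for arbitrary valuations. Section V shows that its exponent cannot be improved unless $\mathrm{NP}=\mathrm{RP}$. Under the same assumption, our guarantee cannot be obtained efficiently with sparse codes. We do not know whether randomization or the field size is necessary.

### B. Related works

Index coding was introduced in [2], and its linear-algebraic form is due to [3]. When all valuations equal one, maximizing welfare is the complementary index coding problem [4]. Its sparse version is directed cycle packing [5], for which a recent preprint gives a polynomial Erdős–Pósa bound [6]. In these unweighted problems, serving another client never reduces the welfare, and every cycle is profitable. Our concern is general valuations, for which both properties fail.

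The coding scheme builds on known ideas. Passing two sessions through a shared bottleneck is characterized in [7], [8], and our regions resemble those of [9]. We use random linear coding [10] and the duality between storage codes and index codes [11]. The combinatorial input is a theorem of Janzer, Janzer, Methuku, and Tardos [12], which we combine with Clarkson–Shor sampling [13].

The incentive scheme adapts the method of Lavi and Swamy [14], including the decomposition of Carr and Vempala [15]. The hardness proof uses a crossing layout like those in [16], [17], with valuations designed to rule out every coding gain.

## II. System model

### A. Network model

There are $n\ge2$ clients and independent chunks $d_1,\dots,d_n\in GF(q)$. Client $i$ wants $d_i$, values it at a rational number $v_i\ge0$, and has a set $H_i$ of other chunks. The *dependency graph* $\mathcal G$ has vertices $1,\dots,n$ and an arc $(j,i)$ whenever $d_j\in H_i$.

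Paths and cycles are directed, and logarithms are binary. We write $t^+=\max\{t,0\}$ and $z(S)=\sum_{i\in S}z_i$.

### B. Coding schemes

A scalar-linear code broadcasts linear combinations of the chunks, at a cost of one unit each. Put
$$\zeta_i=(1-v_i)^+,\qquad \gamma(C)=1-\zeta(C),\qquad W_0=\sum_i(v_i-1)^+ .$$
By [1, Section V], the best sparse code has welfare
$$W^*=W_0+\max_{\mathbf C}\sum_{C\in\mathbf C}\gamma(C), \tag{1}$$
where $\mathbf C$ ranges over sets of vertex-disjoint cycles of $\mathcal G$.

**Definition 1.** For a set $S$ of clients and an integer $s\ge 0$, an *$(S,s)$-code* consists of $|S|-s$ linear combinations of $\{d_i:i\in S\}$ from which every client in $S$ can decode.

For example, a cycle $C$ gives a $(C,1)$-code. If the server sends an $(S,s)$-code, together with the uncoded chunk of every $i\notin S$ with $v_i\ge1$, then the welfare is
$$W_0+s-\zeta(S). \tag{2}$$

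### C. Incentive schemes

Client $i$ reports $\hat v_i$ and $\hat H_i$. As in [1], it may hide side information but cannot invent it, so $\hat H_i\subseteq H_i$. Its utility is $v_i-p_i$ if it decodes and is charged $p_i$, and zero if it does not decode.

A randomized mechanism is *truthful in expectation* if reporting $(v_i,H_i)$ maximizes this expected utility, whatever the other clients report. The expectation is only over the server's random choices.

### D. Problem formulation

We seek such a mechanism with large expected welfare relative to (1). Throughout,
$$N=\lceil n^{1/17}\rceil,\qquad c=\lceil\log n\rceil+2,\qquad \alpha=Ac^4N^8,$$
where $A$ is a sufficiently large absolute integer constant. Running times are polynomial in the input length and $\log q$.

## III. Coding along intersecting cycles

A *fractional packing* assigns numbers $x_C\ge0$ to cycles so that $\sum_{C\ni i}x_C\le1$ for every $i$. It is given by listing its support. Call a cycle *long* if it has more than $N^8$ vertices. Set $\sigma_C=1+1/N$ for long cycles and $\sigma_C=1$ for the others. This surcharge will pay for the clients on the paths around crossings.

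**Theorem 1.** *Suppose that $q\ge6n^2$. Given a fractional packing $x$ and rational vertex costs $z\ge0$, one can find in expected polynomial time an $(S,s)$-code with*
$$s-z(S)\ \ge\ \frac1\alpha\sum_C x_C\bigl(1-\sigma_Cz(C)\bigr)^+ . \tag{3}$$

*Proof.* See Appendix A. ∎

The construction cuts the cycles into short pieces. By the theorem of [12], almost every pair of cycles has many paths around each of its crossings, each path lying in two pieces. We then select a small random set of cycles and give each its own symbol.

The paths around different crossings may intersect one another. We allow this and let them carry random mixtures of all the symbols. A cycle that has been contaminated at a crossing receives enough mixtures to cancel the other symbols and restore its own.

## IV. Mechanism design for the multiple unicast scenario

For a fractional packing $x$, put
$$|x|=\sum_Cx_C,\qquad y_i=\sum_{C\ni i}\sigma_Cx_C\le2 .$$
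Because Theorem 1 holds for every cost vector, it yields a lottery with prescribed service probabilities.

**Lemma 1.** *Suppose that $q\ge6n^2$. Given $x$, one can sample in expected polynomial time an $(S,s)$-code with $\mathbb E[s]\ge|x|/\alpha$ and $\Pr[i\in S]=y_i/\alpha$ for every $i$.*

*Proof.* See Appendix B. ∎

**Coding scheme.** Build the dependency graph from the reports, and let $\hat\zeta_i=(1-\hat v_i)^+$. Find a fractional packing $x$ attaining
$$L=\max_x\sum_Cx_C\bigl(1-\sigma_C\hat\zeta(C)\bigr)=\max_x\Bigl(|x|-\sum_i\hat\zeta_iy_i\Bigr). \tag{4}$$
Send an $(S,s)$-code sampled by Lemma 1. Also send $d_i$ uncoded for every $i\notin S$ with $\hat v_i\ge1$.

**Payment scheme.** Let $L_{-i}$ be the value of (4) after vertex $i$ is deleted. A client $i\in S$ pays
$$p_i=\min\{\hat v_i,1\}-\frac{L-L_{-i}}{y_i}. \tag{5}$$
A client outside $S$ pays one unit if its chunk is sent, and nothing otherwise.

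**Theorem 2.** *Suppose that $q\ge6n^2$. This mechanism runs in expected polynomial time and is truthful in expectation. Its payments always satisfy $0\le p_i\le\hat v_i$. Under truthful reports, its welfare $W$ satisfies the following bounds, where $\alpha=O(n^{8/17}\log^4n)$.*

1. *For arbitrary valuations, let $\nu$ be the number of long cycles in an optimal set in (1). Then*
$$\mathbb E[W]\ \ge\ \frac{W^*-\nu/N}{\alpha}\ \ge\ \frac{W^*}{\alpha}-\frac1{\log^4n}.$$
2. *If all valuations are multiples of $1/B$ for a positive integer $B\le n^{1/17}/2$, then $\mathbb E[W]\ge W^*/(2\alpha)$.*

*Proof.* See Appendix C. ∎

## V. Inapproximability results

The next theorem shows that the additive term cannot simply be dropped from part 1 of Theorem 2.

**Theorem 3.** *For every $\epsilon>0$, it is NP-hard to approximate the maximum welfare in the multiple unicast scenario within $n^{1/2-\epsilon}$. This holds on instances whose valuations are multiples of $1/B$ with $B\le n^4$, and on which no code over any field, linear or not, has welfare above $W^*$.*

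*Proof.* See Appendix D. ∎

The welfare of a linear code can be computed efficiently, and a randomized mechanism can be run repeatedly. Hence an efficient randomized mechanism with ratio $n^{1/2-\epsilon}$ would imply $\mathrm{NP}=\mathrm{RP}$.

Non-sparse codes are also needed. By [16, Theorem 1.5], for every $\epsilon>0$ and a suitable $g\ge\sqrt n$, it is NP-hard to distinguish the following two kinds of $n$-vertex digraphs:

- those with at least $n^{1/2-\epsilon}$ disjoint cycles of length $g$;
- those with at most $n^\epsilon$ disjoint cycles of length at most $2g-1$.

Give every client valuation $1-1/(2g)$. Then $W^*\ge n^{1/2-\epsilon}/2$ in the first case, and $W^*\le n^\epsilon$ in the second. For small $\epsilon$, an efficient algorithm that met part 1 of Theorem 2 with sparse codes would distinguish the cases, so $\mathrm{NP}=\mathrm{RP}$.

## VI. Concluding remarks

Coding along intersecting cycles lowers the exponent from $1/2$ to $8/17$, under the conditions in Table I. We close with some remarks on those conditions.

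- Part 1 of Theorem 2 can be vacuous when the profitable long cycles have tiny weights. Tossing a fair coin between our mechanism and the greedy scheme of [1], with threshold payments, retains both guarantees up to a factor of two.
- The field assumption asks for chunks of $2\log n+O(1)$ bits. We leave open whether a binary code or a deterministic truthful mechanism can achieve the same bounds.
- The improvement is asymptotic, and we do not claim that $8/17$ is optimal. Some polynomial ratio is unavoidable even in part 2. Padding the instances of Appendix D with isolated clients of valuation zero, until $n=(2B)^{17}$, shows that ratio $n^{1/120}$ is NP-hard there.

## Appendix A. Proof of Theorem 1

### A. Reduction to cycles with small overlap

**Lemma 2.** *Let $q\ge6n^2$ and $\theta\ge1/(2N)$. Consider a family of $k$ cycles, in which repetitions count as different members. Suppose that every vertex lies on at most $c$ members, and that each member $C$ has at most $\ell=cN^{17}/k$ vertices and satisfies $1-z(C)\ge\theta$. Then one can find in expected polynomial time an $(S,s)$-code with*
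$$s-z(S)=\Omega\bigl(\theta k/(c^3N^8)\bigr).$$

We first deduce Theorem 1. Discard the cycles that contribute zero to (3).

Among the remaining cycles that are not long, repeatedly select one maximizing $1-z(C)$, and delete it and all cycles meeting it. Each step deletes $x$-mass at most $N^8$. The selected disjoint cycles therefore achieve a $1/N^8$ fraction of this group's contribution to the sum in (3).

Every remaining long cycle has $1-z(C)\ge1/(2N)$. Divide these cycles into $O(c)$ groups, each satisfying $\theta\le1-z(C)\le2\theta$ for some $\theta\ge1/(2N)$. A group of mass $X$ contributes at most $2\theta X$. If $X<1$, one of its cycles achieves half of this.

Otherwise, draw $\lfloor X\rfloor$ cycles independently from the group, with probabilities $x_C/X$. A vertex lies on at most one of them in expectation, so it lies on $c$ or more with probability at most $1/c!\le1/(2n)$. Repeat until no vertex does. The total length is then at most $cn$. The shortest $k=\lceil\lfloor X\rfloor/2\rceil\ge X/4$ cycles each have at most $cn/k\le\ell$ vertices, and Lemma 2 applies to them.

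Thus each group yields an $\Omega(1/(c^3N^8))$ fraction of its contribution. The best group proves (3).

It remains to prove Lemma 2. From now on, "cycle" means a member of its family. If $k\le N^8$, one cycle suffices. If $k\ge N^9$, greedy selection finds at least $k/(c\ell)\ge k/(c^2N^8)$ disjoint cycles. So assume that $\kappa=k/N^8$ lies in $(1,N)$, and set
$$h=\frac{\ell}{N^2}=\frac{cN^7}{\kappa},\quad r=\lceil\kappa\rceil,\quad m=\Bigl\lceil\frac N\kappa\Bigr\rceil,\quad K=3crm,\quad R=2mK .$$
Note that $R=O(cN^2/\kappa)$. Summing over pairs of cycles also gives
$$\sum_{\{a,b\}}|a\cap b|\le c^2N^{17}. \tag{6}$$

### B. Paths around crossings

Mark one vertex on each cycle and make it a *piece* of that cycle by itself. Give each vertex $u$ the size $z_u+1/\ell$, so that each cycle has total size at most two. Cut the rest of each cycle greedily into further pieces, each a subpath of size at most $N^{-2}$ or a single vertex.

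Two consecutive greedy pieces have total size above $N^{-2}$, so a cycle has at most $6N^2$ pieces. Every piece has at most $h$ vertices. A piece with more than one vertex has cost at most $N^{-2}$.

Let $a,b$ be different cycles with a common vertex $\lambda$, and let $P\subseteq a$ and $Q\subseteq b$ be their pieces through $\lambda$. A *bypass* for $(\lambda,a,b)$ is a path in $\mathcal G$ such that:

- it starts on $P$ strictly before $\lambda$ and ends on $Q$ strictly after $\lambda$;
- its vertices lie in two different pieces, called its *carriers*, each of which has more than one vertex and avoids $a\cap b$.

A bypass has at most $2h$ vertices and cost at most $2N^{-2}$.

For each $(\lambda,a,b)$, greedily collect bypasses, never reusing a carrier, until there are $R$ of them or no more can be added. This takes polynomial time. A collection of $R$ bypasses obtained in this way is a *bundle*. Every vertex lies on at most $c$ bypasses of a bundle.

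An intersecting pair $\{a,b\}$ is *good* if $|a\cap b|\le m$ and both $(\lambda,a,b)$ and $(\lambda,b,a)$ obtain a bundle for every $\lambda\in a\cap b$. The other intersecting pairs are *bad*.

**Lemma 3.** *There are $O(c^2kN^8)$ bad pairs.*

*Proof.* We use [12, Theorem 1.6]: if $M$ linear orders on subsets of $M$ symbols are such that no three symbols appear in the same order in two of them, then their total length is $O(M^{3/2})$.

By (6), at most $c^2N^{17}/m\le c^2kN^8$ pairs have more than $m$ common vertices. Let $E$ be the number of other bad pairs. For each of them, choose one failed search and record its triple $e=(\lambda,P,Q)$. Let $Y_e$ consist of the carriers used in that search and all pieces meeting $a\cap b$, other than $P$ and $Q$. Then $|Y_e|\le2R+cm\le3R$.

Independently color each piece red with probability $\rho=1/(12R)$, color it blue with probability $\rho$, and otherwise leave it uncolored. Keep $e$ if $P$ is red, $Q$ is blue, and every piece in $Y_e$ is uncolored. Each triple is kept with probability at least $\rho^2/2$.

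Different triples have different pairs $(P,Q)$, so we may write $\lambda(P,Q)$ for the vertex of a kept triple. These vertices are distinct, because $P$ and $Q$ are the only colored pieces through $\lambda(P,Q)$. Each red piece therefore orders its blue partners by the positions of these vertices.

Suppose that two red pieces order three blue pieces in the same way. Two of the three blue pieces visit the two red pieces in the same order. Name these four pieces so that $Q'$ precedes $Q$ on both $P$ and $P'$, and $P$ precedes $P'$ on both $Q'$ and $Q$. Follow
$$\lambda(P,Q')\ \xrightarrow{\ Q'\ }\ \lambda(P',Q')\ \xrightarrow{\ P'\ }\ \lambda(P',Q).$$
This walk starts on $P$ before $\lambda(P,Q)$ and ends on $Q$ after it. The pieces $Q'$ and $P'$ have more than one vertex. They are colored, so they are not in $Y_e$ for $e=(\lambda(P,Q),P,Q)$. Hence the failed search could have added another bypass, a contradiction.

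The cited theorem now bounds the number of kept triples by $O(M^{3/2})$, where $M$ is the number of colored pieces. Since $M$ is binomial, $\mathbb E[M^2]\le(6\rho kN^2+1)^2$. Taking expectations gives
$$E=O\bigl(R^{1/2}(kN^2)^{3/2}+R^2\bigr)=O\bigl(\sqrt c\,\kappa N^{16}+c^2N^4\bigr)=O(c^2kN^8). \qquad ∎$$

### C. The structure of a good pair

Fix a good pair $\{a,b\}$. We identify the sets of vertices that will carry a mixture of the two cycles' symbols.

A vertex of $a\cup b$ is *common* if it lies on both cycles, and *private* otherwise. Its *predecessors* are the vertices immediately before it on these cycles. Since the pair is good, a common vertex is neither first nor last in either of its pieces. In particular, the marked vertices of $a$ and $b$ are private. Deleting the common vertices from the two cycles leaves at most $2m$ paths, called *arms*.

An *ear* is a subpath of a bypass that has at least one arc and meets $a\cup b$ exactly in its two ends. These ends are its *tail* and *head*, and both are private. A bypass *enters* a set $\Phi$ in an arm if one of its ears has its tail outside $\Phi$ and its head in both $\Phi$ and that arm.

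A set $\Phi\subseteq a\cup b$ is *closed*, with a common vertex $\lambda\in\Phi$ as its *root*, if:

- **(C1)** it contains neither marked vertex, and it contains all predecessors of every vertex in $\Phi\setminus\{\lambda\}$;
- **(C2)** for each bundle of the pair and each arm, fewer than $K$ bypasses of that bundle enter $\Phi$ in that arm.

By (C1), $\Phi\cap a$ and $\Phi\cap b$ are proper subpaths starting at $\lambda$, and $\Phi$ meets each arm in an initial segment. There are thus at most $n^3$ candidates, so all closed sets can be listed. An inclusion-maximal closed set is a *region*.

An *exit* of a region $\Phi$ is a private vertex $t\notin\Phi$ whose predecessor is in $\Phi$. Let $I_t$ be the initial segment of its arm that ends at $t$.

**Lemma 4.**

1. *The regions are disjoint and cover $a\cap b$. No region contains both predecessors of the root of a region.*
2. *A region, its exits, and the predecessors of its root all lie in the two pieces of $a$ and $b$ through that root.*
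3. *For every exit $t$ of $\Phi$, there are $K$ ears, from different bypasses of one bundle, with tails outside $\Phi\cup\{t\}$ and heads in $I_t$.*

*Proof.* 1) Let $\Phi$ and $\Phi'$ be closed. Suppose that $\Phi$ contains the root of $\Phi'$, or both predecessors of that root. Then $\Phi\cup\Phi'$ satisfies (C1) with the root of $\Phi$. It also satisfies (C2), because a bypass entering the union in an arm enters whichever set has the longer segment in that arm. So the union is closed.

If two closed sets intersect, walking backward from a shared vertex shows that one contains the root of the other. Hence regions are disjoint. Each common vertex forms a closed set by itself, so the regions cover $a\cap b$. A region does not contain the predecessors of its own root, and the union property prevents any other region from containing both.

2) Let $\lambda$ be the root, with pieces $P\subseteq a$ and $Q\subseteq b$. Every bypass for $(\lambda,a,b)$ starts outside $\Phi$, since otherwise $\Phi\cap a$ would wrap around through the marked vertex. A bypass that ends in $\Phi$ must therefore enter $\Phi$ in some arm. Fewer than $2mK=R$ bypasses of the bundle do so.

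Thus some vertex of $Q$ after $\lambda$ is outside $\Phi$. It follows that $\Phi\cap b$ and the next vertex on $b$ lie in $Q$. The argument for $a$ is symmetric. The predecessors of $\lambda$ lie in $P\cup Q$ because $\lambda$ is not first in either piece.

3) By part 2, $t$ is not marked, so $\Phi\cup\{t\}$ satisfies (C1). By maximality it violates (C2). This can happen only in the arm of $t$. ∎

The pair has at most $2|a\cap b|$ exits. They lie in different arms, and none lies in a region.

For each exit $t$, fix the $K=3crm$ ears of part 3. At most $c$ of them have the same head. By scanning along $I_t$, we obtain $m$ disjoint subpaths of $I_t$, each containing the heads of at least $2cr$ of these ears. Call these subpaths *windows*, and assign exactly $2cr$ such ears to each.

### D. Selecting the cycles

Let $\Lambda=\Lambda_0c^3$ for a large absolute constant $\Lambda_0$. Make each cycle *active* independently with probability $\pi=1/(\Lambda N^8)$. Independently, for each exit of each good pair, choose one of its $m$ windows uniformly.

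An ear assigned to a chosen window of $\{a,b\}$ is *spoiled* if any of the following holds:

- one of its inner vertices lies on an active cycle;
- the piece of $a$ or $b$ containing its tail meets an active cycle other than $a,b$;
- its tail lies in a chosen window of $\{a,b\}$.

The tail is outside the segment $I_t$ of the ear's own exit, and lies in at most one other such segment of the pair. So, given that $a,b$ are active and that its window is chosen, the ear is spoiled with probability at most
$$3ch\pi+\frac1m\ \le\ \frac{3c^2}{\Lambda N\kappa}+\frac\kappa N\ \le\ \frac{2\kappa}N. \tag{7}$$

An active cycle $a$ *survives* if:

- **(S1)** it forms no bad pair with an active cycle;
- **(S2)** none of its pieces meets two other active cycles;
- **(S3)** at most $r$ other cycles are active;
- **(S4)** in every good pair that it forms with an active cycle, each chosen window has at least $cr$ unspoiled ears.

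The expected number of active cycles is $\pi k$. We bound the expected number of active cycles that violate each condition.

- For (S1), Lemma 3 gives $O(\pi^2c^2kN^8)=O(c^2/\Lambda)\,\pi k$.
- For (S2), a piece meets at most $ch$ cycles, which gives $6N^2(ch\pi)^2\,\pi k=O(c^4/\Lambda^2)\,\pi k$.
- For (S3), Markov's inequality gives $(\pi k/r)\,\pi k\le\pi k/\Lambda$.
- For (S4), there are at most $2c^2N^{17}$ exits in total, by (6). By (7) and Markov's inequality, an exit of an active pair fails with probability at most $4\kappa/N$. A failure affects two cycles, which gives $16c^2\kappa N^{16}\pi^2=(16c^2/\Lambda)\,\pi k$.

Let $s$ be the number of survivors and $U$ the set of their vertices. From now on, consider only intersecting pairs of survivors, their chosen windows, and the unspoiled ears assigned to those windows. Let $T$ be the set of inner vertices of these ears. Then $T\cap U=\emptyset$, and
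$$\mathbb E[z(T)]\le 2c^2N^{17}\cdot\pi^2\cdot2cr\cdot2N^{-2}\le\frac{16c^3}{\Lambda N}\,\pi k\le\frac{32}{\Lambda_0}\,\theta\pi k .$$

For large $\Lambda_0$, it follows that $\mathbb E[\theta s-z(T)]\ge\theta\pi k/2$. This random variable never exceeds $\theta k$, so it is at least $\theta\pi k/4$ with probability at least $\pi/4$. Repeat the experiment until this happens. With $S=U\cup T$, we have
$$s-z(S)\ \ge\ \theta s-z(T)\ =\ \Omega\bigl(\theta k/(c^3N^8)\bigr),$$
and $1\le s\le r+1$ by (S3). It remains to construct an $(S,s)$-code.

### E. Constructing the code

We assign a label $f(u)\in GF(q)^s$ to every $u\in S$. A vertex is *satisfied* if its label is a linear combination of the labels of its in-neighbors in $S$.

It suffices to satisfy all vertices with labels that span $GF(q)^s$. Indeed, suppose that $f(w)=\sum_uG_{wu}f(u)$ for all $w$, where $G_{wu}=0$ unless $(u,w)$ is an arc. Then $I-G$ has rank at most $|S|-s$. The server sends $|S|-s$ combinations spanning its row space. Client $w$ obtains $d_w-\sum_uG_{wu}d_u$ and decodes with its side information.

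Say that a piece of a survivor $a$ *belongs to* $\{a,b\}$ if it meets another survivor $b$. The pair is then good by (S1). By (S2), such a piece meets no third survivor, so pieces belonging to different pairs are vertex-disjoint. By Lemma 4, the regions, exits, windows, and root predecessors of a pair lie in pieces belonging to that pair. The tail of an unspoiled ear lies in no piece belonging to a different pair.

**Step 1: Labels on the cycles.** Associate a standard basis vector $e_a$ with each survivor $a$. A vertex of $a$ that is in no region gets the label $e_a$. All vertices of a region $\Phi$ of $\{a,b\}$ get
$$\phi_\Phi=e_a+\omega_\Phi e_b,$$
where the scalars $\omega_\Phi$ are nonzero and distinct. Any two vectors in the list consisting of $e_a$, $e_b$, and these $\phi_\Phi$ span the plane $\Pi_{ab}=\langle e_a,e_b\rangle$.

By Lemma 4, the predecessors of a root carry two different vectors from this list, so every root is satisfied. Every other vertex of $U$, except for the exits, has the same label as a predecessor.

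**Step 2: Clearing the windows.** Consider an exit $t$ of a region $\Phi$ of $\{a,b\}$, say on $b$, with chosen window $J$. Give the label $e_b$ to the vertices from the last vertex of $J$ through $t$. Erase the labels of the other vertices of $J$. Do this for every exit.

Every vertex of $U$ outside the chosen windows is now satisfied. The predecessor of the first vertex of $J$ still has the label $\phi_\Phi$. The tail $u$ of an unspoiled ear assigned to $J$ lies outside $\Phi$ and outside all chosen windows. Its label is therefore another vector from the list, so
$$\langle\phi_\Phi,f(u)\rangle=\Pi_{ab}. \tag{8}$$

**Step 3: Labels on the ears.** For each arc $(u,w)$ of our ears with $w\in T$, choose $\xi_{uw}\in GF(q)$ independently and uniformly. Impose
$$f(w)=\sum_u\xi_{uw}f(u)\qquad(w\in T).$$
Let $\Xi$ be the $T\times T$ matrix with entries $\Xi_{wu}=\xi_{uw}$ on these arcs and zero elsewhere. If $I-\Xi$ is invertible, the equations determine $f$ on $T$ and satisfy all of $T$.

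We claim that, for each window $J$ as in Step 2, the following holds with probability at least $1-(2n+1)/q$:

> $(\ast)$ The matrix $I-\Xi$ is invertible, and $e_b$ is spanned by $\phi_\Phi$ and the labels of the second-to-last vertices of the unspoiled ears assigned to $J$.

There are at least $cr$ such ears, and each vertex lies on at most $c$ of them. By Menger's theorem, their union contains $r$ vertex-disjoint paths from their tails to $J$. The inner vertices of these paths lie in $T$.

The polynomial $\det(I-\Xi)$ is nonzero and has degree at most $n$. By the Schwartz–Zippel lemma, it vanishes with probability at most $n/q$. If one of the $r$ paths is a single arc, the claim now follows from (8).

Otherwise, let path $j$ begin with the arc $(u_j,w_j)$, and let $w'_j$ be its last vertex in $T$. Let $Z$ be the $r\times r$ submatrix of $(I-\Xi)^{-1}$ with rows $w'_i$ and columns $w_j$. Setting the coefficients to one on these paths and to zero elsewhere gives $\det(I-\Xi)=1$ and $Z=I$. By Jacobi's identity, $\det(I-\Xi)\det Z$ is, up to sign, a minor of $I-\Xi$. It is therefore a nonzero polynomial of degree at most $n$. Hence $I-\Xi$ and $Z$ are both invertible with probability at least $1-2n/q$.

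Assume this event, and fix all coefficients except $\xi_j=\xi_{u_jw_j}$ for $1\le j\le r$. These do not occur in $\Xi$, so
$$f(w'_i)=\sum_jZ_{ij}\,\xi_jf(u_j)+g_i$$
for fixed vectors $g_i$. The quotient $GF(q)^s/\Pi_{ab}$ has dimension $s-2<r$. So there is a fixed nonzero $\beta\in GF(q)^r$ with $\sum_i\beta_ig_i\in\Pi_{ab}$.

The vector $\psi=\sum_i\beta_if(w'_i)$ then lies in $\Pi_{ab}$. Its image in the one-dimensional space $\Pi_{ab}/\langle\phi_\Phi\rangle$ is an affine function of $\xi_1,\dots,\xi_r$. This function is nonconstant, by (8) and because $\beta^{\mathsf T}Z\ne0$. With probability $1-1/q$, the vectors $\psi$ and $\phi_\Phi$ thus span $\Pi_{ab}$. This proves the claim.

There are at most $n$ chosen windows, and $q\ge6n^2$. So $(\ast)$ holds for all of them with probability at least $1/2$. Repeat until it does.

**Step 4: Filling the windows.** For each $J$, write $e_b$ as a linear combination as in $(\ast)$. Label the vertices of $J$, in order, by partial sums. Start with the term in $\phi_\Phi$, and add each other term at the head of an ear that supplies it. Every vertex of $J$ is then satisfied, and the last one has the label $e_b$, as Step 2 requires. No equation outside $J$ uses the intermediate labels.

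Finally, the marked vertex of each survivor $a$ has the label $e_a$, so the labels span $GF(q)^s$. This proves Lemma 2 and Theorem 1. ∎

## Appendix B. Proof of Lemma 1

Consider the linear program
$$\min\ u+\frac1\alpha\sum_iy_iz_i\quad\text{subject to}\quad u,z\ge0,\quad u+z(S)\ge s\ \text{ for every }(S,s)\text{-code}. \tag{9}$$
Let $D$ be a common denominator of $|x|/\alpha$ and all $y_i/\alpha$, and put $\epsilon_0=1/(D\,(n+1)!)$. Add the constraint that the objective is at most $|x|/\alpha-\epsilon_0$.

For any nonnegative point satisfying this added constraint, Theorem 1 finds a code with
$$s-z(S)\ \ge\ \frac1\alpha\Bigl(|x|-\sum_iy_iz_i\Bigr)\ >\ u .$$
We can thus always produce a violated constraint. The ellipsoid method [18] returns, after polynomially many calls, a list of codes whose constraints already make the augmented system infeasible.

Restrict (9) to this list. Its optimum exceeds $|x|/\alpha-\epsilon_0$. The constraint matrix has entries in $\{0,1\}$, so each vertex has a common denominator of at most $(n+1)!$. By the choice of $\epsilon_0$, the optimum is at least $|x|/\alpha$.

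The dual of the restricted program gives nonnegative weights of total at most one on the listed codes. Give the remaining weight to the empty code. The resulting lottery has $\mathbb E[s]\ge|x|/\alpha$ and $\mu_i:=\Pr[i\in S]\le y_i/\alpha<1$.

Sample a code from this lottery. Add each missing client $i$ to $S$ with probability $(y_i/\alpha-\mu_i)/(1-\mu_i)$, sending its chunk uncoded. This preserves $s$ and makes $\Pr[i\in S]$ exactly $y_i/\alpha$, whichever list was found. ∎

## Appendix C. Proof of Theorem 2

**1) Running time.** The dual of (4) has variables $u\ge0$ and constraints $u(C)+\sigma_C\hat\zeta(C)\ge1$. To separate them, find a cheapest cycle with at most $N^8$ vertices under the costs $u+\hat\zeta$, and a cheapest cycle under the costs $u+(1+1/N)\hat\zeta$. Both are shortest-path computations with nonnegative costs. The ellipsoid method [18] therefore solves (4) with polynomial support, and likewise computes each $L_{-i}$. Lemma 1 covers the remaining work.

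**2) Payments.** Removing the cycles through $i$ from $x$ shows that
$$0\le L-L_{-i}\le\sum_{C\ni i}x_C(1-\sigma_C\hat\zeta_i)\le y_i(1-\hat\zeta_i)=y_i\min\{\hat v_i,1\}.$$
Hence (5) lies in $[0,\hat v_i]$. If $y_i=0$, then $L=L_{-i}$ and $i$ is never in $S$. The other payments are clearly in range.

**3) Truthfulness.** Fix the other clients' reports. Then $L_{-i}$ does not depend on the report of client $i$. If $i\notin S$ and $\hat v_i<1$, no transmission involves $d_i$, so hidden side information cannot help $i$ decode.

On the event $i\notin S$, the client's utility is therefore at most $(v_i-1)^+$, with equality when it is truthful. On the event $i\in S$, use (5) and $v_i=(v_i-1)^++1-\zeta_i$. Its expected utility is at most
$$(v_i-1)^++\frac1\alpha\Bigl(L+y_i(\hat\zeta_i-\zeta_i)-L_{-i}\Bigr),$$
again with equality when it is truthful.

The quantity $L+y_i(\hat\zeta_i-\zeta_i)$ is the objective value of $x$ under the true cost $\zeta_i$. Since $\hat H_i\subseteq H_i$, the packing $x$ remains feasible when $i$ reports truthfully. This quantity is thus at most the optimum of (4) under the truthful report, and that report attains it.

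**4) Welfare.** By (2) and Lemma 1,
$$\mathbb E[W]\ge W_0+\frac1\alpha\Bigl(|x|-\sum_i\zeta_iy_i\Bigr)=W_0+\frac L\alpha .$$
An optimal set in (1) is feasible for (4), and each of its cycles has $\zeta(C)\le1$. Hence $L\ge W^*-W_0-\nu/N$. Moreover, $\nu\le n/N^8\le N^9$, so $\nu/(N\alpha)\le1/\log^4n$. This proves part 1.

For part 2, choose an optimal set with no cycle of weight zero. Each of its cycles has weight at least $1/B\ge2/N$, so $\nu/N\le W^*/2$. ∎

## Appendix D. Proof of Theorem 3

Let $F$ be a graph on $\{1,\dots,k\}$, with $k\ge2$ and independence number $\mathrm{is}(F)$. For each $i$, create a cycle $C_i$ with vertices $(i,0),(i,1),\dots,(i,4k-1)$. The second coordinate is the *layer*. For each edge $ij$ of $F$, identify $(i,2i+2j)$ with $(j,2i+2j)$.

Each vertex is identified with at most one other. Vertices in odd layers have in-degree and out-degree one. The resulting dependency graph has $2k^2\le n\le4k^2$ vertices.

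Put $D=3k^5$ and $B=4k^2D\le n^4$, and let
$$b_i=1+(4k-1)D+2k^2i^2\le4kD .$$
Assign the valuations $v=1-\zeta$, where $B\zeta$ equals:

- $B-b_i$ at $(i,0)$;
- $D$ in every other even layer;
- $D+ki^2$ at each odd-layer vertex of $C_i$.

Then $\gamma(C_i)=1/B$. An independent set gives disjoint cycles, so $W^*\ge\mathrm{is}(F)/B$.

Now take any code with welfare $W>0$, and let $S$ be the set of clients that decode. Let $\tau$ be the least number of vertices meeting all cycles of $\mathcal G[S]$. The code needs at least $|S|-\tau$ transmissions [3]. Indeed, once all chunks outside an acyclic subset of $S$ are fixed, the broadcast determines the chunks of that subset one after another.

Let $I=\{i:(i,0)\in S\}$, and let $S'$ be the part of $S$ outside layer zero. Then
$$BW\le B\tau-B\zeta(S)=B(\tau-|I|)+\sum_{i\in I}b_i-B\zeta(S'). \tag{10}$$

Every layer meets all cycles, so each layer of $S$ has at least $\tau$ vertices. If $\tau<|I|$, the right side of (10) is at most $-B+4k^2D=0$. So $\tau=|I|$. If some layer of $S$ has more than $\tau$ vertices, the right side is at most $k(1+2k^4)-D\le0$. So every layer has exactly $\tau$ vertices.

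A vertex cover of the arcs between two consecutive layers of $S$ meets all cycles. By Kőnig's theorem, these arcs contain a perfect matching. They contain nothing else, since one of the two layers is odd. Thus $\mathcal G[S]$ is a disjoint union of cycles. There are $\tau$ of them, so each passes through every layer exactly once.

Consider the cycle through $(i,0)$, and suppose that its vertex in layer $2t+1$ belongs to $C_{i_t}$. Then $i_0=i_{2k-1}=i$. For $1\le t<2k$, either $i_{t-1}=i_t$ or $i_{t-1}+i_t=t$. In both cases,
$$t(i_t-i_{t-1})=i_t^2-i_{t-1}^2 .$$
Summing over $t$ gives $\sum_ti_t=2ki$, and hence
$$\sum_ti_t^2=2ki^2+\sum_t(i_t-i)^2 .$$

The cycle therefore contributes $1-k\sum_t(i_t-i)^2$ to the right side of (10). There are at most $k$ cycles, so $W>0$ forces each of them to be its own $C_i$. These cycles are disjoint, so $I$ is independent and $W\le\mathrm{is}(F)/B$.

The maximum welfare over all codes thus equals $W^*=\mathrm{is}(F)/B$. For every $\epsilon>0$, approximating $\mathrm{is}(F)$ within $k^{1-\epsilon}$ is NP-hard [19]. Since $n=\Theta(k^2)$, the theorem follows. ∎
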